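# On the Number of Switches Needed in Adversarial Policy Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching agent plays a Markov game by running one memoryless policy at a time and occasionally replacing it. Prior work compares such an agent with the best fixed policy. We compare it with the best policy of any kind, when the opponent is an unknown but fixed member of a known set of $m$ memoryless policies. We consider finite terminating games, including finite-horizon and discounted games, with nonnegative costs whose expected total is at most one. Our first contribution is to show that coming within $\epsilon$ of the minimax cost can require $\Omega(m/(\epsilon\log(m/\epsilon)))$ switches, provided that $\epsilon\log^2(m/\epsilon)$ is below an absolute constant. Our main contribution is to show that $O(m\epsilon^{-2}\log^3(m/\epsilon))$ switches always suffice. With this many switches among $(m/\epsilon)^{O(m)}$ suitably chosen memoryless policies, any history-dependent policy can be matched to within $\epsilon$ against all $m$ opponents at once. Neither bound depends on the horizon, the size of the game, or how hard the opponents are to tell apart. The rule that decides when to switch may use the whole history, and we make no claim about its running time.

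## 1 Introduction

Agents for large games are often built in two layers. The lower layer is a set of scripts, each mapping the current state to an action. The upper layer watches the game and decides which script should be running. This design is attractive when the upper layer rarely has to intervene. In this paper, we ask how often it must intervene if the agent is to play almost as well as an unrestricted one.

For MDPs, Chang, Givan, and Chong (2004) showed that moving to the best-valued policy at each state does at least as well as every policy in the set. Chang (2006) and Sailer, Buro, and Lanctot (2007) carried the idea to games in which the opponent is also described by a policy set. King, Fern, and Hostetler (2013) showed that reselecting the minimax policy at each step can be arbitrarily worse than never switching, and proposed a monotone rule that carries information between steps. They closed by asking for guarantees involving a bounded amount of switching. All of these guarantees use a fixed policy as the benchmark, and so leave open how much the two-layer design itself gives up.

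Against one known opponent it gives up nothing. A classical theorem of Derman and Strauch (1966) replaces any policy by a memoryless one of equal cost. Against several possible opponents, the game is a multi-environment MDP, where optimal play can require infinite memory (Raskin and Sankur 2014). Approximation algorithms for this model are known (Chatterjee et al. 2025; Bordais and Raskin 2026). The latter algorithm solves a new MDP after each step on which two environments differ. Its bound on the number of such steps grows exponentially with the bit length of the transition probabilities. Concatenations of memoryless policies have been used to explore latent MDPs (Kwon et al. 2024), and rare policy changes have been studied in learning over many episodes (Bai et al. 2019). Neither line concerns near-optimal play within one game. We know of no earlier bound on the number of switches that depends only on the number of opponents and the accuracy, even for two opponents.

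Our first contribution is a lower bound. There are only $\log_2 m$ bits to learn about the opponent, yet the number of switches may have to grow at least linearly in $m$, already at accuracy of order $1/\log^2 m$. Next, we construct a switching policy that imitates any given policy against all $m$ opponents, using a number of switches that is nearly linear in $m$ and independent of the game. This extends the Derman–Strauch theorem from one MDP to several. The policy set is chosen by the construction, and the opponent does not switch.

Several familiar ideas enter the construction. Random perturbation was used to reduce switching by Kalai and Vempala (2005). Our comparison of shifted Gaussians is the one behind the Gaussian mechanism (Dwork and Roth 2014). Extracting a dominated component of a process follows the splitting method of Nummelin (1978). Borrowing a signal and later returning it resembles catalysis in the comparison of experiments (Mu et al. 2021).

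## 2 Bounded Policy Switching

We work with a finite two-player zero-sum Markov game $(S,A_1,A_2,P,c)$. It has an initial state $s_0$ and a set of terminal states at which play stops. A *memoryless* policy maps each state to a distribution over actions. The maximizer follows one member of a set $\Phi=\{\phi_1,\dots,\phi_m\}$ of memoryless policies for the whole game. Fixing $\phi_i$ gives an MDP with transitions $P_i(s'\mid s,a)$ and costs $c_i(s,a)$.

The minimizer knows the game and $\Phi$, but not $i$. It observes the states and its own actions. Any further observation, such as the opponent's last action, can be displayed in an intermediate state that offers no choice. An unqualified *policy* $\sigma$ for the minimizer may be randomized and history dependent. We write $C(\sigma,\phi_i)$ for its expected total cost from $s_0$. We make two assumptions throughout.

- **(A1)** Against each $\phi_i$, every policy reaches a terminal state with probability one from every state.
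- **(A2)** Costs are nonnegative, and against each $\phi_i$ every policy has expected total cost at most one from every state.

Finite-horizon games are covered by including the steps-to-go in the state. Games with discount $\gamma$ and costs in $[0,1-\gamma]$ are covered by terminating with probability $1-\gamma$ at each step. Logarithms are natural unless a base is shown.

A *switching policy* over a set $\Pi$ of memoryless policies names a member $\pi\in\Pi$ at each state $s$ that it reaches. The action is then drawn from $\pi(\cdot\mid s)$. The choice of $\pi$ may depend on the history and on private randomness. A *switch* occurs when the named policy differs from the one named at the previous step.

With one opponent, no switch is needed.

**Theorem 2.1** (Derman and Strauch 1966; see Altman 1999 for terminating MDPs)**.** *Let $m=1$, and let $x(s,a)$ be the expected number of times that $\sigma$ takes action $a$ in state $s$. The memoryless policy $\pi(a\mid s)\propto x(s,a)$ has the same expected counts, and hence the same cost.*

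With several opponents, one might hope to switch only after learning a noticeable amount about $i$. This would give a bound logarithmic in $m$. We now show that no such bound holds.

**Theorem 2.2.** *There are absolute constants $c_0,c_2>0$ with the following property. Let $m\ge2$, $0<\epsilon\le1/2$ and $\ell=\log(m/\epsilon)$, and suppose that $\epsilon\ell^2\le c_0$. There is a finite-horizon game with $m$ opponents in which every switching policy $\hat\sigma$ that makes at most $c_2m/(\epsilon\ell)$ switches, over any set $\Pi$, satisfies*
$$\max_i C(\hat\sigma,\phi_i)>\inf_\sigma\max_i C(\sigma,\phi_i)+\epsilon .$$

*Proof.* Put $\beta^2=4096\epsilon/m$ and $T=\lfloor c_1/(\beta^2\ell)\rfloor$. We take the constant $c_1$ small, and then $c_0$ small in terms of $c_1$. Thus $T=\Theta(m/(\epsilon\ell))$. We may assume that $m\beta^2$ is as small, and $T/(m\ell)$ as large, as any constant we need.

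**The game.** Opponent $\phi_i$ always plays the unobserved action $i$. There are $T$ rounds, and the state stores the round number and scores $U_1,\dots,U_m$, initially zero.

Round $t$ begins in a state displaying a uniform vector $f_t\in\{\pm1\}^m$ and a sign $x_t$ with conditional mean $\beta f_t(i)$. The next state retains $f_t$ but not $x_t$. There the minimizer makes a report $a_t\in[-2,2]$. With $g_t(j)=f_t(j)-\frac1m\sum_l f_t(l)$, each score $U_j$ increases by
$$\frac mT\big(2a_tg_t(j)-a_t^2\big).$$
Once some $|U_j|$ exceeds one, the game *freezes* and all later reports are replaced by zero. An increment has size at most $12m/T\le1$, so $|U_j|\le2$. The only cost is $(2-U_i)/4$, charged at the end.

Let $b_t$ be the posterior over opponents after seeing $x_t$, under the uniform prior, and let $a_t^*=\sum_jb_t(j)g_t(j)$. These quantities do not depend on the reports. As the finite set of allowed reports we take zero and all possible values of $a_t^*$. Conditioning on the minimizer's information shows that any policy has average cost
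$$\frac1m\sum_iC(\sigma,\phi_i)=c^*+\frac m{4T}\sum_{t=1}^TE\,(a_t-a_t^*)^2. \tag{1}$$
Here $c^*$ does not depend on the policy, and $a_t$ is the report after any replacement by zero.

**The posterior stays nearly uniform.** Against $\phi_i$, for each $j$, the signs $x_tf_t(j)$ are independent over time with mean $\beta$ or $0$. The log-likelihood of $j$, up to a term common to all opponents, is $\sum_t\log(1+\beta x_tf_t(j))$. Each summand is within $\beta^2$ of $\beta x_tf_t(j)$, and $T\beta^2\le c_1/\ell$. By Hoeffding's maximal inequality, all these log-likelihoods stay within $1/500$ of zero, except with probability $\epsilon/(2m)$. Outside that event,
$$|mb_t(j)-1|\le\rho:=1/100\qquad\text{for all }t,j. \tag{2}$$

**Reporting $a_t^*$ is good.** Let $\bar f_t=\sum_jb_{t-1}(j)f_t(j)$. Bayes' rule gives $a_t^*=z_t+e_t$, where
$$z_t=\sum_j\Big(b_{t-1}(j)-\frac1m\Big)f_t(j),\qquad e_t=\frac{\beta x_t(1-\bar f_t^{\,2})}{1+\beta x_t\bar f_t}.$$
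Fix the opponent and condition on a past satisfying (2). Then $E[z_tg_t(j)]=b_{t-1}(j)-1/m$ and $Ez_t^2\le\rho^2/m$. Also $|e_t|\le2\beta$ and $|E[e_t\mid f_t]|\le3\beta^2$.

Until (2) fails, the conditional means of the increments of $U_j$ therefore have absolute values summing to at most $3\rho+20m\beta^2\le1/2$. Their conditional variances sum to at most $36(m/T)(2\rho^2+8m\beta^2)\le m/T$.

A martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $V$, reaches $u>0$ with probability at most $\exp(-u^2/(2V+2uB))$ (Freedman 1975). We apply this with $u=1/2$, $B=24m/T$ and $V=m/T$. The game freezes with probability at most
$$\frac{\epsilon}{2m}+2m\,e^{-T/(104m)}\le\frac\epsilon m .$$
By (1), reporting $a_t^*$ has average cost at most $c^*+\epsilon$. By symmetry, it has the same cost against every opponent.

**Switching rarely is bad.** Draw the opponent uniformly. Let $a_t^-$ be the report that the policy in force just before round $t$ would make in that round, replaced by zero if the game is frozen. Given the past and $f_t$, it is independent of $x_t$. We may couple the action draws so that $a_t=a_t^-$ unless a switch occurs in round $t$.

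Given a past satisfying (2), $E\bar f_t^{\,2}=\sum_jb_{t-1}(j)^2\le0.51$. Hence $\bar f_t^{\,2}\le3/4$ with probability at least $0.3$. In that case the two possible values of $a_t^*$ differ by
$$\frac{2\beta(1-\bar f_t^{\,2})}{1-\beta^2\bar f_t^{\,2}}\ge\frac\beta2,$$
and each has conditional probability at least $0.45$. It follows that
$$\Pr(|a_t-a_t^*|\ge\beta/4)\ge\tfrac18-\Pr(\text{a switch in round }t).$$
With at most $T/16$ switches, (1) gives average cost at least $c^*+m\beta^2/1024=c^*+4\epsilon$. □

The policy set may also have to be large.

**Proposition 2.3.** *For even $m$, there is a game with minimax cost zero in which any switching policy of worst-case cost at most $1/4$ needs $|\Pi|\ge e^{m/16}$.*

*Proof.* Let $n=m/2$, and index the opponents by pairs $(j,b)\in\{1,\dots,n\}\times\{\pm1\}$. The game displays $x\in\{\pm1\}^n$, with $x_j=b$ and the other coordinates uniform. It then moves to a blank state, where the minimizer chooses $a\in\{\pm1\}^n$ and pays one if $a_j\ne b$. Choosing $a=x$ costs zero.

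Against a uniform opponent, $x$ is uniform and independent of $j$. Let $\bar a_\pi$ be the mean action of $\pi$ at the blank state. The average cost is at least
$$\frac12-\frac1{2n}E\max_{\pi\in\Pi}x\cdot\bar a_\pi\ \ge\ \frac12-\frac12\sqrt{\frac{2\log|\Pi|}{n}},$$
by the usual bound on a maximum of sub-Gaussian variables. The claim follows. □

The question remains whether a longer or larger game can force still more switches. The rest of the paper shows that there is a bound that holds for all games.

## 3 Perturbed Policy Switching

Let $\sigma$ be a policy that we wish to imitate. Averaging its actions at each state, as in Theorem 2.1, destroys the correlation between those actions and the evidence about the opponent. That evidence is summarized by a vector $y$ of log-likelihoods.

We divide play into phases during which $y$ moves little, and blur $y$ with Gaussian noise. After blurring, a constant fraction of $\sigma$'s behavior in a phase can be carried out by memoryless policies. What is left is again the behavior of some policy, so we can repeat with fresh noise until the remainder is negligible.

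The noise acts as a faint hint about the opponent, which the agent does not really have. Pretending to have it causes a small error. We recover a hint of the same distribution at the end of every phase, so this error is incurred only once.

**Phases.** Fix a nonempty set $I\subseteq\{1,\dots,m\}$ of *live* opponents, a number $0<\delta\le1/10$, and $d=\delta/4000$. Vectors are indexed by $I$, and $|\cdot|$ is the Euclidean norm. Let $\bar P=|I|^{-1}\sum_{i\in I}P_i$. For a transition $(s,a,s')$ with $\bar P(s'\mid s,a)>0$, define
$$r_i=\frac{P_i(s'\mid s,a)}{\bar P(s'\mid s,a)},\qquad w_i=\sqrt{r_i}-1,$$
and put $q(s,a)=\sum_{s'}\bar P(s'\mid s,a)|w|^2$.

Such a transition is *quiet* if $|w|\le d$. All other transitions are *loud*. For a quiet transition, set $\Delta=(\log r_i)_{i\in I}$, and note that $|\Delta|\le3|w|\le3d$.

With each action, the minimizer rings a private *bell* with probability $h(s,a)=\min\{1,q(s,a)/d^2\}$, independently of the transition. A *phase* ends at the first step on which the bell rings, the transition is loud, or $s'$ is terminal. The transition $e=(s,a,s')$ of that step is the *exit*.

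We analyze a phase in a *reference process*, where transitions follow $\bar P$. This process carries a *position* $y\in\mathbb R^I$. Each step that does not end the phase adds $\Delta$ to $y$. The exit leaves $y$ unchanged.

Phase lengths in the reference process have a geometric tail, uniformly over all ways of choosing actions. Otherwise, by finiteness, there would be a set of states in which the minimizer could continue the phase forever with probability one. The same would be true under every $P_i$ with $i\in I$, contradicting (A1).

**Flows.** A *source* $\mu$ is a finite measure on starting pairs $(s,y)$. A *plan* is any randomized, history-dependent rule for choosing actions during the phase. It may also *pause*, that is, stop before acting.

The *flow* $X$ of a plan is its expected visit measure on triples $(s,a,y)$. Its *pause measure* $Z$ records where it pauses. Write $X^+$ for $X$ summed over actions, and $KX$ for the measure on $(s,y)$ obtained from $X$ by one step that does not end the phase. Then
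$$X^++Z=\mu+KX. \tag{3}$$

Conversely, any finite nonnegative $X,Z$ satisfying (3) come from a plan. At $(s,y)$, choose each action, or pause, with probability given by the density of $X(s,a,\cdot)$, or $Z(s,\cdot)$, with respect to $(X^++Z)(s,\cdot)$. Iterating (3) shows that this plan has the required measures, since the remainder vanishes by the geometric tail. The same argument applies with $y$ omitted, and then gives a memoryless policy with state-dependent pause probabilities.

We say that $X$ is a *complete flow from $\mu$* if it satisfies (3) with $Z=0$. The joint measure of the exit and the final position is a positive linear function of the flow. An inequality between flows therefore implies the same inequality between their exit measures.

For $i\in I$, the *$i$-weight* of a measure is $\|\mu\|_i=\int e^{y_i}\,d\mu$. All our sources have finite weights.

**Lemma 3.1.** *Run any plan in the reference process, starting within distance $d$ of a point $y^\circ$. Let $v_t$ be its position at time $t$ minus $y^\circ$. Let $\xi$ be independent of the play, with independent $N(0,\delta^2)$ coordinates. Then*
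$$\Pr\Big(\sup_t|v_t|>\delta\ \text{ or }\ \sup_t|\xi\cdot v_t|>\delta^2\Big)\le\frac1{200}.$$

*Proof.* Fix $(s,a)$ and take expectations under $\bar P$. Since $Er_i=1$, we have $2Ew_i=-Ew_i^2$, so $|2Ew|\le q$. Also $|E[w;\text{loud}]|\le q/d$, and $|\Delta_i-2w_i|\le2w_i^2$ on quiet transitions. Hence
$$|E[\Delta;\text{quiet}]|\le q+2q/d+2q\le3q/d .$$

Let $\theta$ be the probability that this step ends the phase, so $\theta\ge h+(1-h)\bar P(\text{terminal})$. If $h=1$, the position does not move. Otherwise $q=hd^2$, and the mean increment has norm at most
$$3dh+3d(1-h)\bar P(\text{terminal})\le3d\theta .$$
The mean squared increment is at most $9q\le9d^2\theta$.

A phase ends only once, so $E\sum_t\theta_t\le1$. Write $v_t=v_0+M_t+D_t$, where $M$ is a martingale and $D$ sums the conditional mean increments. Then $E|M_\infty|^2\le9d^2$, and the expected total variation of $D$ is at most $3d$. Doob's $L^2$ inequality gives
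$$E\sup_t|v_t|\le d+6d+3d=10d.$$

Given $\xi$, the process $\xi\cdot M_t$ is also a martingale. Since $E(\xi\cdot v)^2=\delta^2|v|^2$ for fixed $v$, the same argument gives $E\sup_t|\xi\cdot v_t|\le10d\delta$. Markov's inequality bounds the stated probability by $20d/\delta=1/200$. □

**Trials.** Let $\xi,\xi'$ be independent vectors with independent $N(0,\delta^2)$ coordinates, and let $\psi$ be their common density. Let $G$ be the law of the *perturbation* $\xi+\xi'-\delta^2\mathbf 1$. We write $*G$ for convolution in the position. Convolution with $G$ preserves all $i$-weights. It also commutes with $K$, so if $X$ is a complete flow from $\mu$, then $X*G$ is a complete flow from $\mu*G$.

Partition $\mathbb R^I$ into cubes of side $d/\sqrt m$. Let $u(\xi)$ be $\xi$ rounded to the lattice $(\delta/\sqrt m)\mathbb Z^I$, so that $|u(\xi)-\xi|\le\delta$.

A *trial* is specified by a memoryless policy $\pi_{Q,u}$ and pause probabilities $p_{Q,u}(s)$ for each cube $Q$ and lattice point $u$. From $(s,y)$, it runs as follows.

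1. Let $Q$ be the cube containing $y$, let $y^\circ$ be its center, and let $u=u(\xi)$. Throughout the trial, $v$ denotes $y-y^\circ$ plus the increments $\Delta$ accumulated so far.
2. Add the perturbation to the position. This does not change $v$.
3. At each state $s$, pause if $|v|>\delta$ or $|\xi'\cdot v|>\delta^2$. Otherwise, pause with probability $p_{Q,u}(s)$. If there is no pause, act according to $\pi_{Q,u}$.

A trial thus uses one memoryless policy until it pauses or the phase ends. Put $\alpha=e^{-5}$.

**Lemma 3.2.** *For every complete flow $X$ from $\mu$, there is a trial whose flow $Y$ and pause measure $Z$, when started from $\mu$, satisfy*
$$\alpha Y\le X*G\qquad\text{and}\qquad\|Z\|_i\le\tfrac12\|\mu\|_i\quad\text{for all }i\in I .$$

*Proof.* Realize $X$ by a plan, and split it according to the cube containing the starting position. Both conclusions can be summed over cubes. We may therefore assume that $\mu$ is a probability measure whose positions lie in one cube $Q$, with center $y^\circ$.

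For a lattice point $u$, make the plan pause as soon as $|v_t|>\delta$ or $|u\cdot v_t|>2\delta^2$. Let $f_u(s,a)$ be the resulting expected state-action counts. By the converse to (3), with positions omitted, we can choose $\pi_{Q,u}$ and $p_{Q,u}$ to give the same counts $f_u$ and the same probability of pausing. Call the process that uses just this policy and these random pauses the *free run*. The trial is the free run, cut short by the two tests in step 3.

To compare the flows, write the perturbed position as $y^\circ-\delta^2\mathbf 1+z$, and define
$$F(s,a,z)=\int\psi(\xi)\,\psi(z-\xi)\,f_{u(\xi)}(s,a)\,d\xi .$$
We bound both flows in terms of $F$.

The density of $X*G$ at $(s,a,z)$ is
$$\int\psi(z-\xi)\;E_{\text{plan}}\Big[\sum_t\mathbf 1\{s_t=s,a_t=a\}\,\psi(\xi-v_t)\Big]\,d\xi .$$
For each $\xi$, keep only the visits counted in $f_{u(\xi)}$. At these visits $|v_t|\le\delta$ and $|\xi\cdot v_t|\le3\delta^2$, so
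$$\frac{\psi(\xi-v_t)}{\psi(\xi)}=\exp\Big(\frac{2\xi\cdot v_t-|v_t|^2}{2\delta^2}\Big)\ge e^{-7/2}.$$
The density of $X*G$ is therefore at least $e^{-7/2}F$.

The free run is independent of $\xi'$. Hence the density of $Y$ at $(s,a,z)$ is at most
$$\int\psi(\xi)\;E_{\text{free run for }u(\xi)}\Big[\sum_t\mathbf 1\{s_t=s,a_t=a\}\,\chi_t\,\psi(z-\xi-v_t)\Big]\,d\xi,$$
where $\chi_t$ indicates that $|v_t|\le\delta$ and $|\xi'\cdot v_t|\le\delta^2$ for the value $\xi'=z-\xi-v_t$. When $\chi_t=1$,
$$\frac{\psi(z-\xi-v_t)}{\psi(z-\xi)}=\exp\Big(\frac{2\xi'\cdot v_t+|v_t|^2}{2\delta^2}\Big)\le e^{3/2}.$$
The density of $Y$ is therefore at most $e^{3/2}F$. This proves $\alpha Y\le X*G$.

It remains to bound the pauses. Averaged over $\xi$, the free run pauses with the same probability as the modified plan. The latter can pause only if $|v_t|>\delta$ or $|\xi\cdot v_t|>\delta^2$ at some time. By Lemma 3.1, this has probability at most $1/200$. Applying that lemma to the free run and $\xi'$ bounds the probability of being cut short by another $1/200$. So the trial pauses with probability at most $1/100$.

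At a pause, $|v|\le\delta+3d\le2\delta$. By Cauchy–Schwarz,
$$\|Z\|_i\le e^{y_i^\circ+2\delta}\,E\big[e^{\xi_i+\xi_i'-\delta^2};\text{pause}\big]\le\tfrac1{10}\,e^{y_i^\circ+2\delta+\delta^2}.$$
Since $\|\mu\|_i\ge e^{y_i^\circ-d}$, the second conclusion follows. □

**Repeating the trial.** A *$k$-round procedure* consists of $k$ trials and uses independent noise vectors $\zeta=(\xi_1,\xi_1',\dots,\xi_k,\xi_k')$. In round $j$, with probability $\alpha$, it runs the $j$th trial from the current state and position, using $\xi_j,\xi_j'$. With probability $1-\alpha$, it only adds the $j$th perturbation to the position.

If the phase ends, the procedure is finished. If the trial was skipped or has paused, the next round begins. After $k$ unsuccessful rounds, the procedure *gives up*.

The *total position* at any time is the starting position, plus the increments $\Delta$ so far, plus all $k$ perturbations. This includes the perturbations of rounds that have not begun.

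**Lemma 3.3.** *For every complete flow $X$ from $\mu$, there is a $k$-round procedure with the following properties. Its flow, recorded using the total position, is at most $X*G^{*k}$. The measure $\mu_k$ of the pairs $(s,y)$ at which it gives up satisfies*
$$\|\mu_k\|_i\le(1-\alpha/2)^k\,\|\mu\|_i\qquad\text{for all }i\in I.$$

*Proof.* Let $X_0=X$ and $\mu_0=\mu$. Given a complete flow $X_{j-1}$ from $\mu_{j-1}$, take the $j$th trial from Lemma 3.2, with measures $Y_j,Z_j$. Define
$$X_j=X_{j-1}*G-\alpha Y_j,\qquad\mu_j=(1-\alpha)\,\mu_{j-1}*G+\alpha Z_j .$$
Lemma 3.2 gives $X_j\ge0$. The trial satisfies $Y_j^++Z_j=\mu_{j-1}*G+KY_j$. Subtracting $\alpha$ times this from (3) for $X_{j-1}*G$ gives $X_j^+=\mu_j+KX_j$. Thus $X_j$ is a complete flow from $\mu_j$, and the construction can continue.

By its definition, $\mu_j$ is the measure with which the procedure leaves round $j$ unfinished. Lemma 3.2 gives $\|\mu_j\|_i\le(1-\alpha/2)\|\mu_{j-1}\|_i$.

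Play up to the end of round $j$ is independent of the later perturbations. The flow in total position is therefore
$$\sum_{j=1}^k\alpha Y_j*G^{*(k-j)}=X*G^{*k}-X_k\le X*G^{*k}.\qquad\square$$

**Parameters and live sets.** We now join the phases. Fix $\sigma$, $m\ge2$ and $0<\epsilon\le1/2$, and set
$$L=\log\frac{30m}\epsilon,\qquad k=\Big\lceil C_0\log\frac m\epsilon\Big\rceil,\qquad\delta=\frac{\epsilon}{3\sqrt k},\qquad J=\Big\lceil\frac{170mL}{d^2}\Big\rceil .$$
Since $J=O(mLk/\epsilon^2)$, a large enough absolute constant $C_0$ ensures that $\delta\le1/10$ and
$$J(1-\alpha/2)^k\le\epsilon/10,\qquad4Jkm\,e^{-9k}\le\epsilon/10. \tag{4}$$

Let a history $\omega$ of $\sigma$ record states, actions and bells. Let $p_i(\omega)$ be its probability against $\phi_i$. Opponent $i$ is *discredited* at $\omega$ if
$$p_i(\omega')<e^{-L}\max_jp_j(\omega')$$
for some prefix $\omega'$ of $\omega$, including $\omega$ itself. Let $I(\omega)$ be the set of opponents that are not discredited.

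A phase that starts at $\omega$ uses $I(\omega)$ as its live set throughout. This defines the phases and the probabilities $p_i$ recursively. If a phase would start with an empty live set, we use no further phases or bells. For $i\in I(\omega)$, put
$$y_i(\omega)=\log\frac{p_i(\omega)}{\max_jp_j(\omega)}\in[-L,0].$$

Let $N_0$ be the law of $\zeta\in(\mathbb R^m)^{2k}$ with independent $N(0,\delta^2)$ coordinates. A procedure with live set $I$ uses only the coordinates in $I$.

For each phase number $n$ and nonempty $I$, let $\nu_{n,I}$ give mass $\max_jp_j(\omega)$ to each history $\omega$ at which phase $n$ starts with live set $I$. Its total mass is at most $m$. We define two objects from it.

- Map $\omega$ to its last state and the position $y(\omega)$, obtaining a source $\mu_{n,I}$. Continuing $\sigma$ from $\omega$ in the reference process gives a complete flow $X_{n,I}$ from this source. Let $\mathcal A_{n,I}$ be the procedure that Lemma 3.3 provides for it.
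- Start with $(\omega,\zeta)$ distributed according to $\nu_{n,I}\otimes N_0$, and continue $\sigma$ in the reference process until the phase ends, at a history $\omega'$. The total position is defined as before. Let $R_{n,I}(\cdot\mid e,y)$ be the conditional distribution of $(\omega',\zeta)$, given the exit $e$ and the final total position $y$.

**The switching policy.** The *perturbed switching policy* $\hat\sigma$ holds a pair $(\omega,\zeta)$. Here $\omega$ is a fictitious history of $\sigma$ which, at the start of each phase, ends in the true current state. Initially $\omega=(s_0)$ and $\zeta\sim N_0$. In phase $n=1,\dots,J$, with $I=I(\omega)$, it does the following.

1. Run $\mathcal A_{n,I}$ in the real game, from the current state and position $y(\omega)$, using the noise $\zeta$.
2. If the phase ends in a nonterminal state, with exit $e$ and total position $y$, replace $(\omega,\zeta)$ by a draw from $R_{n,I}(\cdot\mid e,y)$.

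The policy *abandons* this scheme if a procedure gives up, if phase $J+1$ would begin, or if $\zeta$ has a coordinate outside $[-1,1]$ at the start of a phase. It also abandons if an instruction is undefined, as happens when the live set is empty. From then on it keeps its current memoryless policy, or uses a fixed default if it has none. Nothing in this description uses the identity of the opponent.

## 4 The Performance Guarantee

Our main result is that perturbed switching imitates $\sigma$ against every opponent in $\Phi$.

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. Consider a finite Markov game with $m\ge2$ memoryless opponents, satisfying (A1) and (A2). For every policy $\sigma$ and every $0<\epsilon\le1/2$, there is a switching policy $\hat\sigma$ over a set $\Pi$ of at most $(m/\epsilon)^{C_1m}$ memoryless policies that makes at most*
$$C_1\,\frac m{\epsilon^2}\,\log^3\frac m\epsilon$$
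*switches on every play, and satisfies*
$$C(\hat\sigma,\phi_i)\le C(\sigma,\phi_i)+\epsilon\qquad\text{for all }i=1,\dots,m.$$
*For a given $\sigma$, neither $\Pi$ nor $\hat\sigma$ depends on the cost function.*

We first show that $\sigma$ is unlikely to need more than $J$ phases. We use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $x$ with probability at most $1/x$.

**Lemma 4.2.** *When $\sigma$ plays against $\phi_i$, opponent $i$ is ever discredited with probability at most $me^{-L}$. Phase $J+1$ starts with $i$ live with probability at most $(m+1)e^{-L}$.*

*Proof.* Along the play, each ratio $p_j/p_i$ is a nonnegative supermartingale starting at one. Ville's inequality and a union bound give the first claim.

Let
$$H_{ij}(s,a)=\sum_{s'}\Big(\sqrt{P_i(s'\mid s,a)}-\sqrt{P_j(s'\mid s,a)}\Big)^2\le2$$
be the squared Hellinger distance. The quantity $q$ is the sum of the squared Hellinger distances from the live $P_j$ to $\bar P$. By convexity, the squared distance from $P_i$ to $\bar P$ is at most $|I|^{-1}\sum_{j\in I}H_{ij}$. The triangle inequality then gives $q\le4\sum_{j\in I}H_{ij}$.

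For live $i$, the probability under $P_i$ of a loud transition is
$$E_{\bar P}[(1+w_i)^2;\text{loud}]\le2q/d^2+2q.$$
A step therefore rings the bell or is loud with probability at most
$$4q/d^2\le16d^{-2}\sum_{j\in I}H_{ij}. \tag{5}$$

Let $\omega_t$ be the history before step $t$. Since $\sum_{s'}\sqrt{P_iP_j}=1-H_{ij}/2$, the process
$$\sqrt{\frac{p_j(\omega_t)}{p_i(\omega_t)}}\;\exp\Big(\frac12\sum_{\tau<t}H_{ij}(s_\tau,a_\tau)\Big)$$
is a nonnegative supermartingale. Except with probability $me^{-L}$, it stays below $e^L$ for all $j$ and $t$. On this event, whenever $j$ is not discredited at $\omega_t$, we have $\sum_{\tau<t}H_{ij}\le3L$. Including step $t$ gives $\sum_{\tau\le t}H_{ij}\le5L$.

Call a step *regular* if $i$ is live in its phase and no opponent has been newly discredited between the start of that phase and the start of the step. On the event above, the bounds (5), summed over all regular steps, total at most $\Gamma=80mL/d^2$.

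Let $B_t$ count the regular steps before time $t$ that ring the bell or are loud. Let $\Gamma_t$ be the sum of the corresponding conditional probabilities over regular steps. Then $2^{B_t}e^{-\Gamma_t}$ is a nonnegative supermartingale.

If phase $J+1$ starts with $i$ live, then $J$ phases have ended by a bell or a loud transition. At most $m$ of them ended on an irregular step, since each such phase discredits a new opponent. Thus $B_t\ge J-m\ge2(\Gamma+L)$ at some time. The probability of this happening while $\Gamma_t\le\Gamma$ is at most $e^\Gamma2^{-2(\Gamma+L)}\le e^{-L}$. □

*Proof of Theorem 4.1.* We take $\hat\sigma$ to be the perturbed switching policy. Its construction does not refer to the costs.

**Counting switches and policies.** There are at most $J$ phases, each using at most $k$ memoryless policies. The number of switches is at most $Jk=O(mLk^2/\epsilon^2)$, as required.

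A policy used by $\hat\sigma$ is determined by the phase number, live set, round, cube and lattice point. Before abandonment, noise coordinates lie in $[-1,1]$, and the increments $\Delta$ within a trial have a sum of norm at most $2\delta+d$. Every round therefore starts at a position whose coordinates have absolute value at most $L+3k$. Including the default policy,
$$|\Pi|\le1+J\,2^m\,k\,\Big(O\Big(\frac{(L+k)\sqrt m}{d}\Big)\Big)^m\Big(O\Big(\frac{\sqrt m}{\delta}\Big)\Big)^m=(m/\epsilon)^{O(m)}.$$

**Noise as a hint.** Fix the opponent $\phi_i$. Let $N_i$ be obtained from $N_0$ by adding $\delta^2$ to the mean of coordinate $i$ in each of the $2k$ vectors. Then
$$\frac{dN_i}{dN_0}(\zeta)=\exp\sum_{j=1}^k\big(\xi_{j,i}+\xi'_{j,i}-\delta^2\big). \tag{6}$$
The relative entropy between these laws is $k\delta^2$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt{k/2}\le\epsilon/4$.

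We analyze the *hinted run*, in which the initial $\zeta$ is drawn from $N_i$ and everything else in $\hat\sigma$ is unchanged. Given the initial $\zeta$, the expected cost lies in $[0,1]$ by (A2). So $C(\hat\sigma,\phi_i)$ exceeds the expected cost of the hinted run by at most $\epsilon/4$.

**One phase.** Define a measure $\Lambda_n$ on pairs $(\omega,\zeta)$ as follows. Give mass $p_i(\omega)$ to each history at which phase $n$ starts with $i$ live, and let $\zeta\sim N_i$ independently. Consider the part of $\Lambda_n$ with a fixed live set $I\ni i$.

By (6) and the definition of $y(\omega)$, this part has density $e^{y_i}$ with respect to $\nu_{n,I}\otimes N_0$, where $y$ is the initial total position. Now run either $\sigma$ or $\mathcal A_{n,I}$ from it, against $\phi_i$. Action choices, pauses and bells have the same conditional probabilities as in the reference process. Each step that continues the phase multiplies the density by $r_i=e^{\Delta_i}$.

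For both processes, the density with respect to the reference process is therefore
$$e^{y_i}\ \text{ during the phase},\qquad e^{y_i}r_i(e)\ \text{ at the exit } e, \tag{7}$$
where $y$ is the current total position. In the reference process, $\sigma$ has flow $X_{n,I}*G^{*k}$ in total position. Multiplying the conclusions of Lemma 3.3 by (7) gives three facts about play against $\phi_i$.

- **(a)** The expected state-action counts of $\mathcal A_{n,I}$ are at most those of $\sigma$ in this phase.
- **(b)** The measure of $(e,y)$ at the end of the phase under $\mathcal A_{n,I}$ is at most that under $\sigma$.
- **(c)** The procedure gives up on at most a $(1-\alpha/2)^k$ fraction of the starting mass, which is $\|\mu_{n,I}\|_i$.

The exit density in (7) depends only on $(e,y)$. Hence $R_{n,I}$, although defined in the reference process, is also the conditional distribution of $(\omega',\zeta)$ given $(e,y)$ when $\sigma$ plays against $\phi_i$ and $\zeta\sim N_i$. In that process, $\omega'$ has mass $p_i(\omega')$ and $\zeta$ is still independent of it.

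Apply $R_{n,I}$ to both sides of (b), sum over $I$, and retain only nonterminal histories in which $i$ is not discredited. We obtain a fourth fact.

- **(d)** One phase of $\hat\sigma$, restricted in this way, maps $\Lambda_n$ to a measure that is at most $\Lambda_{n+1}$.

**All phases.** Say that the hinted run *fails* when it first abandons or draws a fictitious history in which $i$ is discredited. Its initial pair has law $\Lambda_1$. By (d) and induction, the measure of the pair held on reaching phase $n$ without failure is at most $\Lambda_n$. By (b), undefined instructions then have probability zero before failure. The remaining causes of failure are bounded as follows.

- By (c) and (4), a procedure gives up with probability at most $\epsilon/10$.
- Under $N_i$, some noise coordinate lies outside $[-1,1]$ with probability at most $4km\,e^{-1/(4\delta^2)}\le4km\,e^{-9k}$. By (4), this contributes at most $\epsilon/10$ over the $J$ phases.
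- The probability of failing by drawing a history that discredits $i$ after phase $n$ is at most the probability that $\sigma$ first discredits $i$ during phase $n$. These probabilities sum to at most $me^{-L}$, by Lemma 4.2.
- Phase $J+1$ is reached with probability at most the mass of $\Lambda_{J+1}$. This is at most $(m+1)e^{-L}$, by Lemma 4.2.

Since $(2m+1)e^{-L}\le\epsilon/10$, the hinted run fails with probability at most $3\epsilon/10$.

Sum (a) over phases and live sets. As costs are nonnegative, the expected cost incurred before failure is at most $C(\sigma,\phi_i)$. Given failure, the expected remaining cost is at most one, by (A2). We conclude that
$$C(\hat\sigma,\phi_i)\le C(\sigma,\phi_i)+\frac{3\epsilon}{10}+\frac\epsilon4\le C(\sigma,\phi_i)+\epsilon.\qquad\square$$

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, each of the following can be achieved with $O(m\epsilon^{-2}\log^3(m/\epsilon))$ switches among $(m/\epsilon)^{O(m)}$ memoryless policies.*

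1. *Worst-case cost at most $\inf_\sigma\max_iC(\sigma,\phi_i)+\epsilon$, where the infimum is over all policies.*
2. *In a finite-horizon game, for any given $\sigma$: at each time $t$ and against each $\phi_i$, a distribution of $(s_t,a_t)$ within total variation distance $\epsilon$ of that under $\sigma$.*

*Proof.* For the first statement, apply the theorem with accuracy $\epsilon/2$ to a policy within $\epsilon/2$ of the infimum. For the second, recall that $\hat\sigma$ does not depend on the costs. The indicator of any set of state-action pairs at time $t$ is a cost function satisfying (A2). The cost guarantee therefore holds for all such sets simultaneously. □

## 5 Summary and Future Work

Against a finite set of memoryless opponents, an agent built from scripts loses arbitrarily little by changing scripts only a bounded number of times. For finite terminating games with normalized costs, we have shown that $O(m\epsilon^{-2}\log^3(m/\epsilon))$ switches suffice to come within $\epsilon$ of unrestricted minimax play, however long or large the game is. For $\epsilon\log^2(m/\epsilon)$ below a constant, $\Omega(m/(\epsilon\log(m/\epsilon)))$ switches can be necessary. In that range, the two bounds agree in their dependence on $m$ up to logarithmic factors. The policy set can also be bounded in terms of $m$ and $\epsilon$ alone, and in general it must be exponential in $m$.

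A factor of $1/\epsilon$, apart from logarithms, separates the two bounds on switches, and we have not closed this gap. Our construction uses the full model and is not an efficient planning algorithm. It would be valuable to find good scripts and switching times using only a simulator. Finally, our opponents keep one policy throughout. We leave open whether a bound independent of the horizon still holds when the opponent can make a bounded number of hidden switches.
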